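# When Does Less Noise Mean Less Shrinkage? A Sharp Threshold for Linear Minimax Estimators on Ellipsoids

Claude

*Autonomous unpublished manuscript*

**Abstract**—We consider linear estimation of a deterministic $m$-vector lying in an ellipsoid, in a regression model of full column rank. When the information matrix $Q$ commutes with the matrix of the ellipsoid, the linear minimax mean-squared error (MSE) estimator obeys a water-filling rule, and each of its gains is nondecreasing in the signal-to-noise ratio (SNR). We determine how well conditioned $Q$ must be to guarantee this monotonicity on every ellipsoid. As $m\to\infty$, the critical condition number is

$$1+(1+o(1))\sqrt{8\pi\ln\ln m/\ln m}.$$

Below this threshold all gains are monotone. Above it there are models, with ellipsoids arbitrarily close to a ball, in which reducing the noise lowers the rank of the estimator. The minimax estimator is also the result of applying Eldar's domination procedure to least squares. For $m\ge3$, we show that this procedure has monotone gains for all starting estimators and all ellipsoids if and only if $Q$ is a multiple of the identity.

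**Index Terms**—Dominating estimators, linear estimation, minimax MSE estimation, triangular truncation, water-filling.

## I. INTRODUCTION

A standard way to improve on least squares in the model $y=Hx+w$ is to exploit a bound $x^*Tx\le U^2$ on the unknown vector. Eldar [1] gave a general procedure for doing so. It replaces any inadmissible linear estimator by an admissible one with smaller MSE throughout the ellipsoid. Applied to least squares, it returns the linear minimax estimator.

The resulting estimator shrinks the least-squares estimate along $m$ directions, by factors in $[0,1)$ that we call its *gains*. A direction with gain zero is discarded. Since shrinkage protects against noise, one expects the gains to grow as the noise decreases. In particular, a direction worth estimating should not be discarded when the data improve.

The minimax problem goes back to Kuks and Olman [2], and optimality conditions were developed in [3]–[5]. When $T$ commutes with the information matrix $Q$, the gains are $(1-\sqrt{\lambda t_i})_+$, where the $t_i$ are the eigenvalues of $T$ and the water level $\lambda$ falls with the noise [6], [7]. A closed form also holds above an SNR threshold [1]; see [4], [5] for earlier explicit solutions. In both cases monotonicity can be read off the formula. We know of no study of monotonicity outside these cases. A closely related matrix problem arises for Gaussian Wasserstein projections [8], where the results concern characterization and continuity. The support of the Lasso is known to be nonmonotone along its path [9].

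We show that the expectation above is false in general, and we locate asymptotically the condition number at which it first fails, including the constant. The threshold is governed by triangular truncation of matrices.

Several of our tools are classical. We use the truncation estimates of Matsaev and Gohberg–Krein [10], whose role in matrix perturbation theory is familiar from Kato [11] and Davies [12]. The perturbation argument in a $p$-norm follows an idea of Meyers [13]. Our extremal models are built from the power functions that are extremal in M. Riesz's inequality [14].

Section II states the results, and Section III differentiates the estimator with respect to the SNR. Sections IV and V prove the two halves of the threshold theorem. Section VI treats arbitrary starting estimators, and Section VII gives an example in which the gains collapse. The main norm estimate is proved in the appendices.

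## II. PROBLEM FORMULATION AND MAIN RESULTS

We write $\|\cdot\|$ for the spectral or Euclidean norm, $\|\cdot\|_p$ for the Schatten $p$-norm, and $\circ$ for the entrywise product. We set $\{W,N\}=WN+NW$. The condition number of $Q\succ0$ is $\kappa(Q)$. A Hermitian matrix *vanishes on*, or is *positive on*, a subspace if its quadratic form has that property there.

Consider the model

$$y=Hx+w,\qquad x\in\mathcal U=\{x\in\mathbb C^m: x^*Tx\le U^2\},\tag{1}$$

where $H$ has rank $m$, $T\succ0$, and $w$ has zero mean and covariance $\sigma^2C\succ0$. Put $Q=H^*C^{-1}H$. We keep $H$, $C$ and $T$ fixed and vary the SNR $\rho=U^2/\sigma^2$.

For a fixed estimator $G_0y$, the procedure of [1] returns

$$\hat G=\arg\min_G\max_{x\in\mathcal U}\left\{E\|Gy-x\|^2-E\|G_0y-x\|^2\right\}.\tag{2}$$

If $G_0H=I$, then $\hat G$ is the linear minimax estimator. The *gains* are the eigenvalues of $\hat GH$ in decreasing order. They lie in $[0,1)$, and the number of positive gains is the rank of $\hat G$.

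We say that $\hat G$ is *monotone* if every gain is nondecreasing in $\rho$. We say that it *loses rank* if its rank at some SNR is smaller than its rank at a lower SNR. An estimator that loses rank is not monotone.

**Theorem 1:** Let $\tau_m=\sqrt{8\pi\ln\ln m/\ln m}$ and $0<\delta<1$. For all sufficiently large $m$, the following hold.

1. If $\kappa(Q)\le1+(1-\delta)\tau_m$, then the minimax estimator is monotone for every $T\succ0$.
2. There is a real $Q$ with $\kappa(Q)\le1+(1+\delta)\tau_m$, and there are real matrices $T$ arbitrarily close to $I$, for which the minimax estimator loses rank.

Proposition 1 below gives a weaker sufficient condition that is valid for every $m$. When $G_0$ is arbitrary, no such margin exists.

**Theorem 2:** Let $m\ge3$. If $Q$ is a multiple of $I$, then $\hat G$ is monotone for all $G_0$ and $T$. For every other $Q$, there are $G_0$ and $T$ for which $\hat G$ loses rank.

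## III. THE ESTIMATOR AS A FUNCTION OF THE SNR

### A. Optimality Conditions

Let $A=(I-G_0H)^*(I-G_0H)$. By [1, Theorems 1 and 2], the solution of (2) is unique and equals $BQ^{-1}H^*C^{-1}$. The matrix $B$ is characterized by the existence of $\lambda\ge0$ such that:

- $QB=B^*Q$ and $0\preceq QB\prec Q$;
- $D=A+\lambda T-(I-B)^*(I-B)$ satisfies $D\succeq0$ and $DB=0$;
- $\operatorname{Tr}(B(I-B)^{-1}Q^{-1}T)\le\rho$, with equality if $\lambda>0$.

Define $W=Q^{-1}$, $M=Q^{-1/2}TQ^{-1/2}$, $M_0=Q^{-1/2}AQ^{-1/2}$ and $X=Q^{1/2}BQ^{-1/2}$. The gains are the eigenvalues of $X$. The first two conditions become

$$X\succeq0,\quad Y=I-X\succ0,\quad Z=M_0+\lambda M-YWY\succeq0,\quad ZX=0,\tag{3}$$

and the trace in the third becomes $\operatorname{Tr}(XY^{-1}M)$.

Let $\bar\lambda$ be the least $\lambda\ge0$ with $A+\lambda T\succeq I$. If $\bar\lambda=0$, then $\hat G=0$ at every SNR, so we assume $\bar\lambda>0$.

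**Lemma 1:** For $\lambda>0$, (3) has a unique solution $X(\lambda)$, which is continuous in $\lambda$. The function $\rho(\lambda)=\operatorname{Tr}(XY^{-1}M)$ decreases strictly to zero on $(0,\bar\lambda]$, and $X(\lambda)$ represents $\hat G$ at the SNR $\rho(\lambda)$. If $\rho(0+)$ is finite, then $\hat G$ is constant for $\rho\ge\rho(0+)$.

*Proof:* Conditions (3) are the optimality conditions for minimizing

$$\operatorname{Tr}(WY)+\operatorname{Tr}((M_0+\lambda M)Y^{-1})$$

over $0\prec Y\preceq I$. This function is strictly convex and tends to infinity as $Y$ becomes singular. Existence, uniqueness and continuity follow.

We have $X(\lambda)=0$ exactly when $\lambda\ge\bar\lambda$. If $\rho(\lambda)=\rho(\lambda')>0$, then uniqueness of $\hat G$ gives $X(\lambda)=X(\lambda')\ne0$. Subtracting the two equations $ZX=0$ gives $(\lambda-\lambda')MX=0$, so $\lambda=\lambda'$. Thus $\rho(\lambda)$ is continuous and injective on $(0,\bar\lambda]$, and it vanishes at $\bar\lambda$.

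If $\rho(0+)<\infty$, any limit point of $X(\lambda)$ as $\lambda\to0$ satisfies the optimality conditions with $\lambda=0$ for all $\rho\ge\rho(0+)$. ∎

Hence $\hat G$ is monotone if and only if the ordered eigenvalues of $X(\lambda)$ are nonincreasing in $\lambda$.

### B. The Derivative Along the Path

Fix $\lambda>0$. Since $ZX=0$, there is an orthonormal basis in which $X,Y,Z$ are diagonal, with entries $x_i,y_i,z_i$. Call $i$ *active* if $x_i>0$. Active indices have $z_i=0$, and inactive ones have $y_i=1$. Put $\mathcal N=\ker X\cap\ker Z$.

**Lemma 2:** There is a unique Hermitian $\dot X$ that vanishes on $\ker X$ and satisfies

$$\dot ZX+Z\dot X=0,\qquad\text{where }\ \dot Z=M+\dot XWY+YW\dot X.\tag{4}$$

1. If $\dot Z$ is positive on $\mathcal N$, or if $\mathcal N=\{0\}$, then $X(\cdot)$ has right derivative $\dot X$ at $\lambda$ and keeps its rank immediately to the right of $\lambda$.
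2. If $v^*\dot Zv<0$ for some $v\in\mathcal N$, then the rank is larger immediately to the right of $\lambda$.

*Proof:* First consider (4) with $M$ omitted. Every product $\dot Z_{ij}\overline{\dot X_{ij}}$ is nonpositive. Indeed, it is zero unless exactly one index is active, and $\dot Z_{ij}=-z_i\dot X_{ij}/x_j$ for active $j$. On the other hand,

$$\sum_{i,j}\frac{\dot Z_{ij}\overline{\dot X_{ij}}}{y_iy_j}=2\operatorname{Tr}(\dot XY^{-1}\dot XW).$$

So the homogeneous system has only the solution $\dot X=0$.

Let $r$ be the rank of $X$. Nearby Hermitian matrices of rank $r$ have the form $J\Xi J^*$, with $J=\binom IL$ and $\Xi\succ0$. For these matrices, $ZX=0$ is equivalent to $J^*ZJ=0$ and $(0\ \ I)ZJ=0$. This is a square real system in $(\Xi,L)$ whose linearization is (4). The implicit function theorem gives a locally unique smooth branch of rank-$r$ solutions, with derivative $\dot X$.

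On this branch $Z$ annihilates the range of $J$. It is therefore nonnegative definite exactly when it is nonnegative on the fixed complementary subspace $\ker X(\lambda)$. In case 1 this holds to the right of $\lambda$, so the branch solves (3). In case 2 it fails, so the true solution cannot have rank $r$. By continuity its rank is at least $r$, and hence it exceeds $r$. ∎

### C. The Minimax Case

For the minimax estimator $M_0=0$, so $\lambda M=Z+YWY$. Define $N=I+2\lambda\dot XY^{-1}$ and $F=N^*W+WN$. Then

$$2\lambda\dot X=(N-I)Y,\qquad 2\lambda\dot Z=2Z+YFY.\tag{5}$$

The conditions of Lemma 2 say that $NY$ is Hermitian and that

$$N_{ij}=I_{ij}\quad(i,j\text{ inactive}),\qquad x_jF_{ij}+z_iN_{ij}=0\quad(j\text{ active}).\tag{6}$$

## IV. MONOTONICITY IN WELL-CONDITIONED MODELS

Scaling $W$ and $M$ together does not change $X$. If $\kappa(Q)\le1+2\epsilon$, we may therefore assume that $W=I+\Delta$ with $\|\Delta\|\le\epsilon$.

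Let $P$ be the orthogonal projection onto $\ker X$, and put $a_j=1-y_j^2$ and $\Phi_{ij}=y_i/(y_i+y_j)$. Define a symmetric array $\Omega$ by

$$\Omega_{ij}=\frac{a_j}{a_j+z_i}\quad(j\text{ active}),\qquad\Omega_{ij}=0\quad(i,j\text{ inactive}).$$

Since $(N^*)_{ij}=N_{ij}y_j/y_i$, solving (6) entrywise gives

$$N=P-\Theta\circ R,\qquad \Theta=\Phi\circ\Omega,\qquad R=N^*\Delta+\Delta N.\tag{7}$$

**Lemma 3:** If $2\epsilon^2\|N\|<1-\epsilon$ for every $\lambda>0$, then the minimax estimator is monotone.

*Proof:* The entries of $\Theta$ lie in $[0,1]$. Each column of $N-P$ thus has norm at most $\|R\|\le2\epsilon\|N\|$, and so

$$|R_{jj}-2(\Delta P)_{jj}|\le4\epsilon^2\|N\|.$$

If $j$ is active, then $N_{jj}=-R_{jj}/2<1$, and (5) gives $\dot X_{jj}<0$. If $x_j=z_j=0$, then

$$2\lambda\dot Z_{jj}=2+R_{jj}\ge2-2\epsilon-4\epsilon^2\|N\|>0.$$

The basis within each joint eigenspace is arbitrary. Hence $\dot Z$ is positive on $\mathcal N$, and $\dot X$ is negative on each eigenspace of $X$ with positive eigenvalue. By Lemma 2, the positive eigenvalues have negative right derivatives and the zero eigenvalues stay zero. A continuous function with nonpositive right derivative everywhere is nonincreasing. ∎

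**Proposition 1:** For every $m$, if $\kappa(Q)\le1+\frac45m^{-1/6}$, then the minimax estimator is monotone for every $T$.

*Proof:* Take $\epsilon=\frac25m^{-1/6}$. Since $\Theta_{ij}+\Theta_{ji}\le1$, and since $P$ and $N-P$ have disjoint supports,

$$\|N-P\|_2^2\le\tfrac12\|R\|_2^2\le2\epsilon^2\left(m+\|N-P\|_2^2\right).$$

Thus $\|N\|\le1+2\epsilon\sqrt m$, and $2\epsilon^2\|N\|\le0.576<1-\epsilon$. ∎

To reach the true threshold, we replace the Frobenius norm by a Schatten norm with $p$ close to $4\pi/\epsilon^2$.

**Lemma 4:** For each $0<\theta<1$ there are $K,\epsilon_0>0$, depending only on $\theta$, such that for $0<\epsilon\le\epsilon_0$ the solution of (7) satisfies

$$\|N\|\le K\epsilon^{-1}m^{\epsilon^2/(4\pi\theta)}.$$

*Proof:* See Appendix B. ∎

*Proof of Theorem 1, part 1:* Take $\epsilon=(1-\delta)\tau_m/2$ and $\theta=1-\delta$. Uniformly in $T$ and $\lambda$,

$$\epsilon^2\|N\|\le K\epsilon(\ln m)^{(1-\delta)/2}=O\big(\sqrt{\ln\ln m}\,(\ln m)^{-\delta/2}\big).$$

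This tends to zero, so Lemma 3 applies for large $m$. ∎

## V. LOSS OF RANK ABOVE THE THRESHOLD

We now prove part 2 of Theorem 1. It suffices to obtain $\kappa(Q)\le1+(1+O(\delta))\tau_m$ for small fixed $\delta$. We may also assume $m=2k+1$. For even $m$, we append a decoupled inactive coordinate with $W$-entry 1 and a small positive $Z$-entry.

### A. Reduction to a Triangular System

Split the coordinates into two blocks of size $k$ and a last coordinate, with unit vector $e$. Given a real $W$ with $\|W-I\|\le\frac12$ and a small $t>0$, define diagonal matrices $X$ and $Z$ by

$$x_j=t^{2j+1},\qquad z_{k+i}=t^{2i}\qquad(1\le i,j\le k),$$

with all other entries zero. Put $M=YWY+Z$. Then (3) holds with $M_0=0$ and $\lambda=1$, and $\mathcal N$ is spanned by $e$. The corresponding model has $Q=W^{-1}$ and $T=Q^{1/2}MQ^{1/2}$, which tends to $I$ as $t\to0$.

The ratio $z_{k+i}/x_j$ tends to zero if $i>j$ and to infinity otherwise. Let $\mathcal F$ be the space of Hermitian matrices supported on the following positions and their transposes:

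- the $(1,1)$ block;
- the strictly lower triangle of the $(2,1)$ block;
- the first $k$ entries of the last row.

Divide the second equation in (6) by $x_j+z_i$. As $t\to0$, the system tends to

$$N\in I+\mathcal F,\qquad\{W,N\}\perp\mathcal F.\tag{8}$$

The map $D\mapsto\{W,D\}$ is self-adjoint with spectrum in $[1,3]$. Hence (8) is nonsingular, its solution $N$ is real, and the solutions of (6) converge to $N$. For the same reason, every Hermitian $N_0$ satisfies

$$\|N-N_0\|_2=O\big(\operatorname{dist}(N_0,I+\mathcal F)+\|\Pi_{\mathcal F}\{W,N_0\}\|_2\big),\tag{9}$$

where the distance and the projection $\Pi_{\mathcal F}$ refer to the Frobenius norm.

By (5) and Lemmas 1 and 2, it remains to choose $W$ so that $e^T\{W,N\}e<0$.

### B. Choice of the Model

Put

$$\epsilon=(1+\delta)\tau_m/2,\qquad\gamma=\epsilon^2/(4\pi),\qquad\alpha=\delta^2/\epsilon.$$

Then $k^\gamma\sim(\ln m)^{(1+\delta)^2/2}$, so $\epsilon k^\gamma\to\infty$.

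Write $(1-\zeta)^{-\gamma}=\sum_{j\ge0}c_j\zeta^j$. For $j\ge1$ we have $jc_j=\gamma\prod_{i=1}^{j-1}(1+\gamma/i)$, and

$$s:=\sum_{j=0}^{k-1}c_j=\prod_{i=1}^{k-1}(1+\gamma/i)\ge k^\gamma.$$

In particular, $jc_j\le\gamma s$ for $j<k$. Define

$$h(\zeta)=\alpha\sum_{j=1}^{k-1}(1-j/k)c_j\zeta^j.$$

We also write $h$ for the real $k\times k$ circulant obtained by substituting the cyclic down-shift for $\zeta$. Let $h_+$ be its strictly upper triangular part, and let $\ell=\|h\|=h(1)$. The $j$th power of the shift has $j$ entries above the diagonal. Therefore, for large $m$,

$$\ell\ge\alpha(s-1-\gamma s)\ge\frac{\alpha s}2,\qquad\|h_+\|_2^2\le\alpha^2\sum_{j<k}jc_j^2\le\alpha^2\gamma s^2\le\epsilon^2\ell^2.\tag{10}$$

Next we construct a real circulant $g$ satisfying

$$g-\tfrac12gh^Tg=2(h^T-h).\tag{11}$$

At each $k$th root of unity, (11) is the scalar equation $\frac12\bar hg^2-g+d=0$, where $d=2(\bar h-h)$. Choose a root of least modulus, making conjugate choices at conjugate points. If $d=0$ this root is zero, so $g(1)=0$. Otherwise the product of the two roots is $2d/\bar h$, and the sum of their reciprocals is $1/d$. In either case

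$$|h||g|^2\le2|d|,\qquad|g|\le2|d|.$$

The function $\alpha+h(\zeta)$ is a Fejér mean of $\alpha(1-\zeta)^{-\gamma}$. It therefore takes values in the convex sector $|\arg|\le\pi\gamma/2$, which gives

$$|d|=4|\operatorname{Im}h|\le\tfrac12\epsilon^2(\alpha+|h|).$$

Where $|h|\ge\alpha/\delta$ we obtain $|g|^2\le(1+\delta)\epsilon^2$. Elsewhere $|g|\le2\delta\epsilon$. Thus $\|g\|\le(1+\delta)\epsilon$.

Let $a$ and $b$ be the positive constant unit vectors supported on the first and second blocks. Set

$$W_0=\begin{bmatrix}I&g^T&0\\ g&I+\frac12gg^T&0\\0&0&1\end{bmatrix},\qquad W=W_0+\delta\epsilon\left(e(a+b)^T+(a+b)e^T\right).$$

For large $m$ we have $\|W-I\|\le(1+3\delta)\epsilon$, which gives the required condition number.

### C. Sign of the Derivative

Take

$$N_0=\begin{bmatrix}-\frac12(g^Th+h^Tg)&h^T&0\\h&I&0\\0&0&1\end{bmatrix}.$$

Its distance from $I+\mathcal F$ is $\sqrt2\|h_+\|_2$. The $(1,1)$ block of $\{W_0,N_0\}$ is zero. By (11), its $(2,1)$ block is $2h+g-\frac12gh^Tg=2h^T$, whose strictly lower triangle is $2h_+^T$. Moreover, $\|W-W_0\|_2=O(\epsilon)$ and $\|N_0\|=O(\ell)$.

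Now (9) and (10) give $\|N-N_0\|_2=O(\epsilon\ell)$. Since $N_0a=\ell b$,

$$(a+b)^TNa=\ell(1+O(\epsilon)).$$

We have $Wa=a+\delta\epsilon e$ and $We=e+\delta\epsilon(a+b)$. By (8), $e^TNe=1$, $b^TNe=0$, and

$$0=e^T\{W,N\}a=2e^TNa+\delta\epsilon\left(1+(a+b)^TNa\right).$$

Consequently,

$$e^T\{W,N\}e=2+2\delta\epsilon\,a^TNe=2-\delta^2\epsilon^2\big(1+\ell(1+O(\epsilon))\big).$$

By (10), $\epsilon^2\ell\ge\frac12\delta^2\epsilon k^\gamma\to\infty$. The last display is therefore negative for large $m$, which completes the proof of Theorem 1. ∎

## VI. DOMINATING AN ARBITRARY ESTIMATOR

*Proof of Theorem 2:* If $Q$ is a multiple of $I$, then (3) is solved by the positive part of $I-(A+\lambda T)^{1/2}$. Its ordered eigenvalues are nonincreasing in $\lambda$, by Weyl's monotonicity principle.

Otherwise, take three orthonormal eigenvectors of $W$ whose eigenvalues are not all equal. Rotate them by an element of $SO(3)$ to obtain the first three basis vectors. The leading $3\times3$ block $W_3$ of $W$ is then real. We can choose the rotation so that

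$$W_{12}\ne0,\qquad W_{11}W_{23}-W_{12}W_{13}\ne0.\tag{12}$$

Indeed, the second quantity is $-\det(W_3)(W_3^{-1})_{23}$. Both quantities are analytic on the connected group $SO(3)$. Neither is identically zero, because $W_3$ is not scalar.

For a real vector $d$ supported on these three coordinates, let $\dot X=-(e_1d^T+de_1^T)$. The $(1,1)$, $(1,2)$ and $(2,2)$ entries of $-\{W,\dot X\}$ are

$$4W_{11}d_1+2W_{12}d_2+2W_{13}d_3,\qquad 2W_{12}d_1+(W_{11}+W_{22})d_2+W_{23}d_3,\qquad 2W_{12}d_2.$$

By (12), we can choose $d$ to make them equal to $2$, $0$ and $2$.

Let $X=te_1e_1^T$ and $Z=\operatorname{diag}(0,0,1,\dots,1)$. Define a Hermitian $\dot Z$ with first column $-Z\dot Xe_1/t$ and trailing principal block $\operatorname{diag}(-1,c,\dots,c)$. Put

$$M=\dot Z-\dot XWY-YW\dot X.$$

For small $t>0$, the leading $2\times2$ block of $M$ is close to $\operatorname{diag}(2,1)$. Hence $M\succ0$ once $c$ is large. Choose $\lambda>0$ so small that $M_0=YWY+Z-\lambda M\succeq0$.

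These matrices correspond to $T=Q^{1/2}MQ^{1/2}$ and $G_0=(I-A^{1/2})Q^{-1}H^*C^{-1}$, where $A=Q^{1/2}M_0Q^{1/2}$. Conditions (3) and (4) hold by construction. Since $e_2\in\mathcal N$ and $\dot Z_{22}=-1$, Lemmas 1 and 2 show that $\hat G$ loses rank. ∎

## VII. EXAMPLE

The gain lost in Section V is very small. Without a bound on $\kappa(Q)$, the loss can be almost total.

**Proposition 2:** Let $m\ge2$, $1>\beta_1>\dots>\beta_{m-1}>\beta_m=0$, and $0<\beta<1$. There is a real model whose minimax estimator has gains $(\beta_1,\dots,\beta_m)$ at one SNR and $(\beta,0,\dots,0)$ at a higher SNR.

*Proof:* Let $Y_1=I-\operatorname{diag}(\beta_i)$ and $Y_2=(I+t\mathbf 1\mathbf 1^T)^{-1}$, where $tm/(1+tm)=\beta$. Put $\Gamma=Y_1Y_2^{-1}$, choose $\lambda>\max(1,\|\Gamma\|^2)$, and define

$$M=\sum_{j\ge0}\lambda^{-j}\Gamma^je_me_m^T(\Gamma^T)^j,\qquad W=Y_2^{-1}MY_2^{-1}.$$

If $M$ were singular, $\Gamma^T$ would have an eigenvector $v$ with $v_m=0$. The last coordinate of the eigenvalue equation would give $\mathbf 1^TY_1v=0$. Then $v$ would be an eigenvector of $Y_1$, hence a multiple of a coordinate vector, contradicting that equality. So $M,W\succ0$.

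Finally, $\lambda M-Y_1WY_1=\lambda e_me_m^T$ and $M-Y_2WY_2=0$. Thus $X(\lambda)=I-Y_1$ and $X(1)=I-Y_2$. By Lemma 1, the latter has the higher SNR. ∎

## VIII. CONCLUSION

We asked whether less noise always leads the estimators of [1] to shrink less. For the minimax estimator, this is guaranteed on every ellipsoid up to a condition number of $1+(1+o(1))\sqrt{8\pi\ln\ln m/\ln m}$, and no further. For arbitrary starting estimators and $m\ge3$, it is guaranteed only when $Q$ is a multiple of the identity.

Theorem 1 is asymptotic, and we have not estimated the dimension at which it takes effect. The exact threshold for a fixed small $m$ remains open.

## APPENDIX A: ENTRYWISE MULTIPLIERS

The *multiplier norm* of a rectangular array $\omega$ is the norm of the map $R\mapsto\omega\circ R$ with respect to $\|\cdot\|_p$. It is unchanged by transposition.

**Lemma 5:** Let $a_j,b_i\ge0$, with all $a_j+b_i>0$, and let $\omega_{ij}=a_j/(a_j+b_i)$.

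1. The array $1/(a_j+b_i)$ has multiplier norm at most $1/(\min a_j+\min b_i)$.
2. Let $0<\eta<\frac12$ and $\max a_j\le1$. If $\min a_j\ge\eta$ or $\min b_i\ge\eta$, then $\omega$ has multiplier norm $O(\ln(1/\eta))$.
3. If $q\ge2$ is a power of two and $p$ is a multiple of $q$, then $\omega$ has multiplier norm at most $\frac12+(\frac1\pi+\frac1q)p$.

*Proof:* Part 1 follows from $1/(a_j+b_i)=\int_0^\infty e^{-tb_i}e^{-ta_j}\,dt$.

For part 2, if $\min a_j\ge\eta$, group the $a_j$ dyadically. By part 1, each group contributes at most 2. If $\min b_i\ge\eta$, the rows with $b_i\ge1$ contribute at most 1. On the other rows, group the $b_i$ dyadically and apply the same argument to $1-\omega_{ij}$.

For part 3, let $V=V_1+\mathrm iV_2$ be strictly upper triangular, with $V_1,V_2$ Hermitian. The classical estimate [10] is

$$\|V_1\|_q\le C_q\|V_2\|_q,\qquad C_q=\cot\frac\pi{2q}\le\frac{2q}\pi.$$

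For $q=2$ it follows from $\operatorname{Tr}V^2=0$. Applying it to $V^2$ gives the constant $C_q+\sqrt{1+C_q^2}=C_{2q}$ for the exponent $2q$.

Now let $p=nq$, normalize $\|V_1\|_p=1$, and put $r=\|V_2\|_p$. By Hölder's inequality, $V^n=V_1^n+E$ with $\|E\|_q\le e^{nr}-1$. The classical estimate applied to $V^n$ gives $1-\|E\|_q\le C_q\|E\|_q$. Hence $nr\ge1/(C_q+2)$, that is,

$$\|V_1\|_p\le(2/\pi+2/q)\,p\,\|V_2\|_p.\tag{13}$$

For $t>0$, let $\sigma_{ij}(t)$ equal $1$ if $b_i<ta_j$ and $-1$ otherwise. Order the row and column indices together by the values $b_i$ and $ta_j$, placing columns first in ties. If $V_2$ is the Hermitian dilation $\left[\begin{smallmatrix}0&R\\R^*&0\end{smallmatrix}\right]$ in this ordering, then the matching $V_1$ is the dilation of $\mathrm i\,\sigma(t)\circ R$. So (13) bounds the multiplier norm of $\sigma(t)$. The result follows from

$$\omega_{ij}=\int_0^\infty\frac{1+\sigma_{ij}(t)}2\,\frac{dt}{(1+t)^2}.\qquad∎$$

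## APPENDIX B: PROOF OF LEMMA 4

Let $q$ be the largest power of two below $1/\epsilon$. Let $p$ be the least multiple of $q$ that is at least $4\pi\theta/\epsilon^2$. Put

$$\nu=\|N\|_p,\qquad u=m^{1/p},\qquad\eta=\epsilon^3.$$

We show that $\nu=O(u/\epsilon)$. Matrix error terms are measured in $\|\cdot\|_p$, constants depend only on $\theta$, and $\tilde O$ hides fixed powers of $\ln(1/\epsilon)$. Note that $\|R\|_p\le2\epsilon\nu$.

Any array of the form $\Omega$ satisfies, for Hermitian $E$ and $\epsilon\to0$,

$$\|\Omega\circ E\|_p\le(4\theta+o(1))\,\epsilon^{-2}\|E\|_p.\tag{14}$$

To see this, partition the indices into active and inactive ones. The active diagonal block contributes at most $\|E\|_p$. The off-diagonal part of $E$ is a Hermitian dilation of norm at most $\|E\|_p$, and part 3 of Lemma 5 applies to it.

**Step 1: Only two blocks can be large.** Define the disjoint sets

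$$\mathcal S=\{i:a_i+z_i\le\eta\},\qquad\mathcal L=\{i:y_i\le\eta\}.$$

The first contains the directions close to switching on or off. The second contains those with gain close to one. Define $\mathcal S'$ and $\mathcal L'$ in the same way, with $\eta^2$ in place of $\eta$.

By part 2 of Lemma 5, $\Omega$ has multiplier norm $\tilde O(1)$ on any rectangle whose rows, or whose columns, avoid $\mathcal S'$. The same holds for $\Phi$ and $\mathcal L'$. Partition the indices into $\mathcal S$, $\mathcal L$ and the rest. By (7),

$$\text{every block of }N-P\text{ except the }\mathcal{SS}\text{ and }\mathcal{LL}\text{ blocks is }\tilde O(\epsilon\nu).\tag{15}$$

**Step 2: A closed equation for each large block.** Let $\mathcal K$ be $\mathcal S$ or $\mathcal L$, and let $\mathcal J$ be its complement. On $\mathcal J\times\mathcal K'$, we claim that $\Theta_{ij}$ equals a number $\psi_i\in[0,1]$ plus an array of multiplier norm $O(\eta)$. Part 1 of Lemma 5 gives this in both cases.

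- For $\mathcal K=\mathcal S$, the array $\Omega$ is within $O(\eta)$ of 1 on active rows and of 0 on inactive rows. Also,
$$\Phi_{ij}-\frac{y_i}{1+y_i}=\frac{y_i(1-y_j)}{(1+y_i)(y_i+y_j)},\qquad1-y_j\le\eta^2.$$
We take $\psi_i=y_i/(1+y_i)$ on active rows and $\psi_i=0$ otherwise.
- For $\mathcal K=\mathcal L$, the array $\Phi$ is within $\eta$ of 1. Also,
$$\frac1{1+z_i}-\Omega_{ij}=\frac{z_i(1-a_j)}{(1+z_i)(a_j+z_i)},\qquad1-a_j\le\eta^4.$$
We take $\psi_i=1/(1+z_i)$.

Let $\Psi=\operatorname{diag}(\psi_i)$ and $\mu_{\mathcal K}=\|N_{\cdot\mathcal J}\Psi\|_p$, where the dot denotes all rows. When $\mathcal K=\mathcal S$, we have $\psi_i\le\eta$ on $\mathcal L$. Hence (15) gives

$$\mu_{\mathcal S}=\tilde O(\epsilon\nu),\qquad\mu_{\mathcal L}\le\|N_{\mathcal{SS}}\|_p+u+\tilde O(\epsilon\nu).\tag{16}$$

Since

$$R_{\mathcal{JK}}=\Delta_{\mathcal{JK}}N_{\mathcal{KK}}+\Delta_{\mathcal{JJ}}N_{\mathcal{JK}}+(N_{\cdot\mathcal J})^*\Delta_{\cdot\mathcal K},$$

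equations (7) and (15) yield

$$N_{\mathcal{JK}}=-\Psi\Delta_{\mathcal{JK}}N_{\mathcal{KK}}+E_1+O(\epsilon\mu_{\mathcal K})+\tilde O(\epsilon^2\nu).$$

Here $E_1=\tilde O(\epsilon\nu)$ is supported on the columns in $\mathcal K\setminus\mathcal K'$. Substituting into $R_{\mathcal{KK}}$ gives

$$R_{\mathcal{KK}}=\Delta'N_{\mathcal{KK}}+N_{\mathcal{KK}}^*\Delta'+E_2+\left(\Delta_{\mathcal{KJ}}E_1+E_1^*\Delta_{\mathcal{JK}}\right).\tag{17}$$

The matrix $\Delta'=\Delta_{\mathcal{KK}}-\Delta_{\mathcal{KJ}}\Psi\Delta_{\mathcal{JK}}$ is Hermitian with $\|\Delta'\|\le\epsilon+\epsilon^2$. The remainder $E_2=O(\epsilon^2\mu_{\mathcal K})+\tilde O(\epsilon^3\nu)$ is also Hermitian.

By the support of $E_1$ and Step 1, $\Theta$ maps the bracket in (17) to $\tilde O(\epsilon^2\nu)$. Put $\Theta_{\mathcal L}=\Phi$ and $\Theta_{\mathcal S}=\Omega/2$. On $\mathcal L\times\mathcal L$ we have $\Theta=\Theta_{\mathcal L}$. On $\mathcal S\times\mathcal S$, the array $\Phi-\frac12$ has multiplier norm $O(\eta)$, so $\Theta-\Theta_{\mathcal S}$ has multiplier norm $O(\eta p)=O(\epsilon)$. Therefore

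$$\hat N:=P_{\mathcal{KK}}-\Theta_{\mathcal K}\circ\left(\Delta'N_{\mathcal{KK}}+N_{\mathcal{KK}}^*\Delta'+E_2\right)$$

differs from $N_{\mathcal{KK}}$ by $\tilde O(\epsilon^2\nu)$. It follows that

$$\hat N=P_{\mathcal{KK}}-\Theta_{\mathcal K}\circ(\Delta'\hat N+\hat N^*\Delta'+E),\qquad E=E^*=O(\epsilon^2\mu_{\mathcal K})+\tilde O(\epsilon^3\nu).\tag{18}$$

**Step 3: The block $\mathcal S$.** Here $\hat N$ is Hermitian, and $E=\tilde O(\epsilon^3\nu)$ by (16). Working on $\mathcal S$, put

$$D=\hat N-I,\qquad\hat F=\{I+\Delta',\hat N\}+E,\qquad\Lambda=\operatorname{diag}(a_i).$$

Equation (18) reads $D=-\frac12\Omega\circ(\hat F-2D)$. Comparing entries, this is equivalent to

$$D\text{ vanishes on }\ker\Lambda,\qquad\hat F\Lambda+2ZD=0.$$

For any $V\succ0$, these conditions and $\Lambda Z=0$ are preserved by the substitution

$$(D,\Lambda,\hat F,Z)\ \to\ (VDV,\ V\Lambda V,\ V^{-1}\hat FV^{-1},\ V^{-1}ZV^{-1}).$$

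Take $V^2=I+\Delta'/2$. This choice removes the first-order perturbation, because

$$\{I+\Delta',\hat N\}=2V^2\hat NV^2-\tfrac12\Delta'\hat N\Delta'.$$

In a joint eigenbasis of $V\Lambda V$ and $V^{-1}ZV^{-1}$, with $\tilde\Omega$ the array built from their eigenvalues, we obtain

$$VDV=-\tfrac12\tilde\Omega\circ\left[2I+\Delta'+V^{-1}\left(E-\tfrac12\Delta'\hat N\Delta'\right)V^{-1}\right].$$

The term $2I$ contributes at most $u$. Applying (14) to the other terms gives

$$\|\hat N\|_p\le O(u/\epsilon)+(\theta+o(1))\|\hat N\|_p+\tilde O(\epsilon\nu).$$

Since $\theta<1$, we conclude that $\|N_{\mathcal{SS}}\|_p=O(u/\epsilon)+\tilde O(\epsilon\nu)$.

**Step 4: The block $\mathcal L$.** Here $P_{\mathcal{LL}}=0$. With $V^2=I+\Delta'$, equation (18) says that $\hat NY_{\mathcal{LL}}$ is Hermitian and that $V^2\hat N+\hat N^*V^2=-E$.

Put $D=V\hat NV^{-1}$ and $\tilde Y=VY_{\mathcal{LL}}V$. Then $D\tilde Y$ is Hermitian and $D+D^*=-V^{-1}EV^{-1}$. In an eigenbasis of $\tilde Y$,

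$$D_{ij}=-\frac{\tilde y_i}{\tilde y_i+\tilde y_j}\,(V^{-1}EV^{-1})_{ij}.$$

Part 3 of Lemma 5 gives $\|\hat N\|_p=O(p\|E\|_p)=O(\mu_{\mathcal L})+\tilde O(\epsilon\nu)$. By (16) and Step 3, $\|N_{\mathcal{LL}}\|_p=O(u/\epsilon)+\tilde O(\epsilon\nu)$.

Combining Steps 3 and 4 with (15) gives $\nu\le O(u/\epsilon)+\tilde O(\epsilon)\,\nu$. For small $\epsilon$, the last term can be absorbed into the left side. Since $\|N\|\le\nu$ and $1/p\le\epsilon^2/(4\pi\theta)$, the lemma follows. ∎

## REFERENCES

[1] Y. C. Eldar, "Comparing between estimation approaches: Admissible and dominating linear estimators," *IEEE Trans. Signal Process.*, vol. 54, 2006.

[2] J. Kuks and V. Olman, "Minimax linear estimation of regression coefficients II," *Izv. Akad. Nauk Eston. SSR*, vol. 21, 1972.

[3] H. Läuter, "A minimax linear estimator for linear parameters under restrictions in form of inequalities," *Math. Operationsforsch. Statist.*, vol. 6, 1975.

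[4] K. Hoffmann, "Characterization of minimax linear estimators in linear regression," *Math. Operationsforsch. Statist., Ser. Statist.*, vol. 10, 1979.

[5] N. Christopeit and K. Helmes, "Linear minimax estimation with ellipsoidal constraints," *Acta Appl. Math.*, vol. 43, 1996.

[6] M. S. Pinsker, "Optimal filtering of square-integrable signals in Gaussian noise," *Probl. Inf. Transm.*, vol. 16, 1980.

[7] Y. C. Eldar, A. Ben-Tal, and A. Nemirovski, "Robust mean-squared error estimation in the presence of model uncertainties," *IEEE Trans. Signal Process.*, vol. 53, 2005.

[8] A. Alfonsi and B. Jourdain, "Wasserstein projections in the convex order: Regularity and characterization in the quadratic Gaussian case," arXiv:2506.23981, 2025.

[9] J. Mairal and B. Yu, "Complexity analysis of the Lasso regularization path," in *Proc. ICML*, 2012.

[10] I. C. Gohberg and M. G. Krein, *Theory and Applications of Volterra Operators in Hilbert Space*. Amer. Math. Soc., 1970.

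[11] T. Kato, "Continuity of the map $S\to|S|$ for linear operators," *Proc. Japan Acad.*, vol. 49, 1973.

[12] E. B. Davies, "Lipschitz continuity of functions of operators in the Schatten classes," *J. London Math. Soc.*, vol. 37, 1988.

[13] N. G. Meyers, "An $L^p$-estimate for the gradient of solutions of second order elliptic divergence equations," *Ann. Scuola Norm. Sup. Pisa*, vol. 17, 1963.

[14] S. K. Pichorides, "On the best values of the constants in the theorems of M. Riesz, Zygmund and Kolmogorov," *Studia Math.*, vol. 44, 1972.
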